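# String-Averaging EM as Under-Relaxed RAMLA: A Sharp Noise Comparison in Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** String-Averaging Expectation-Maximization (SAEM) has been reported to give better images as the number $T$ of strings grows. We ask whether averaging does anything for the image that is not obtained by running the sequential algorithm, RAMLA, with its relaxation divided by $T$. We compare the limits of the two methods at high counts, with fixed strings and any constant relaxation up to the positivity bound. For every system of full column rank there is a nearly uniform random rule for dealing the rays to the strings under which the SAEM error is the under-relaxed RAMLA error plus a term of mean zero. The expected covariance then lies between $1$ and $2-1/T$ times that of under-relaxed RAMLA. These constants are optimal and do not depend on the dimensions, the conditioning or the order of the rays. We give companion bounds for uniformly random strings and a comparison at equal likelihood. We also show that two, three or four strings can be worse than one.

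## I. Introduction

Incremental variants of the Expectation-Maximization (EM) algorithm are standard tools in Emission Tomography (ET). The Row-Action Maximum Likelihood Algorithm (RAMLA) of Browne and De Pierro [2] is *sequential*: it visits the rays one at a time, with a relaxation parameter $\lambda$. The SAEM algorithm of Helou et al. [1] uses the *string-averaging* structure of [3]. It distributes the rays among $T$ strings, runs RAMLA along all strings in parallel, and averages the end-points. The main experimental finding of [1] is that, at equal likelihood, the mean squared error and the total variation of the image decrease as $T$ goes from $1$ to $6$.

Averaging also shortens the step. As noted in [1], a cycle of SAEM equals a scaled gradient step of length $\lambda/T$, up to $O(\lambda^2)$. This suggests a control that is absent from those experiments: RAMLA with relaxation $\lambda/T$, which we call *under-relaxed RAMLA*. Is the gain in quality due to averaging, or to under-relaxation? The first-order expansion cannot decide, since all the noise specific to an incremental method lies in its remainder, which is not small at practical values of $\lambda$.

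In this article we show that the gain is essentially that of under-relaxation. Averaging is a way of running under-relaxed RAMLA on $T$ processors, and with suitably dealt strings its price is less than a factor of two in variance.

Section II states the problem and discusses earlier work. Section III describes the algorithms and their high-count limit. The comparison is proved in Section IV, where Theorem IV.4 is the main result. Section V shows that the bounds are sharp and examines the ranking by $T$, and Section VI concludes.

## II. Noise in ET reconstruction: the problem and related works

Let $A\in\mathbb R_+^{m\times n}$ have rank $n$ and nonzero rows $a^1,\dots,a^m$. Let $x^\dagger$ be a positive image and put $b^\dagger=Ax^\dagger$. The data are independent counts $b_i\sim\mathrm{Poisson}(\kappa b_i^\dagger)$, where $\kappa$ is the exposure. Up to a constant, the negative log-likelihood is $L=\sum_iL^i$, with
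$$L^i(x)=\langle a^i,x\rangle-b_i\log\langle a^i,x\rangle .$$
As $\kappa\to\infty$, the minimizer of $L$ attains the Cramér–Rao bound. An incremental algorithm with constant relaxation generally does not, and we want to know how its covariance depends on the strings.

The theory in [1], [4] concerns convergence under diminishing relaxation and does not distinguish between values of $T$. Noise has been studied by linearization for EM [5] and its block-iterative versions [6], and it motivates the relaxation rule of [7]. For the Kaczmarz method, see [8], [9]. These works do not compare string-averaging with under-relaxation.

In stochastic optimization, trading the number of workers against the step size is a familiar heuristic [10]. Rigorous results cover averaged Kaczmarz steps with fresh independent samples [11], worst-case rates of local methods with reshuffling [12], and the small-step bias of federated averaging [13]. In SAEM the same strings meet the same noisy data in every cycle, so the limit is a rational function of the random choices, and an unbiased cycle need not give an unbiased limit. We know of no earlier comparison that holds for each individual problem, with fixed strings and steps of full size.

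To remove the bias caused by inversion we weight by determinants. This idea comes from least squares [14] and from volume sampling and determinantal averaging [15], [16]. Random matrices whose minors commute with expectation are studied in [17]. What is new here is that string-averaging has this property, that the resulting weights deal every ray almost uniformly, and that they give a sharp covariance bound.

## III. The string-averaging scheme

### A. Dealing the rays

Fix scaling constants $p_j>0$. We call $\lambda>0$ *admissible* if $\lambda a^i_j\le p_j$ for all $i,j$. This is the usual positivity condition, and it is assumed throughout. The RAMLA step is
$$\bigl(R^i_\lambda(x)\bigr)_j=x_j+\lambda\frac{a^i_j}{p_j}\Bigl(\frac{b_i}{\langle a^i,x\rangle}-1\Bigr)x_j .$$

A *dealing* is a vector $\theta\in\{1,\dots,T\}^m$. Its strings are the sets $S_t=\{i:\theta_i=t\}$, read in increasing order. Every partition of the rays into ordered strings has this form for some numbering of the rays.

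**Algorithm III.1** (SAEM [1], with equal weights and constant relaxation).

*Initialization:* Choose $x^0>0$, an admissible $\lambda$ and a dealing $\theta$.

*Iterative step:* For each $t$, start from $x^k$ and apply $R^i_\lambda$ successively for $i\in S_t$. Let $x^{k+1}$ be the mean of the $T$ end-points. An empty string returns $x^k$.

Put $\eta=\lambda/T$. Under-relaxed RAMLA is the same algorithm with the single string $(1,\dots,m)$ and relaxation $\eta$. A bar marks the quantities that belong to it.

The dealing is drawn once, independently of the data. In the *uniform* dealing the $\theta_i$ are independent and uniform, and $\mathsf E$ denotes the corresponding expectation unless stated otherwise. The *balanced* dealing is the uniform one conditioned on $|S_t|=m/T$ for all $t$. A random numbering followed by a balanced dealing gives the strings used in [1].

### B. The high-count limit

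Define
$$D=\operatorname{diag}(x_j^\dagger/p_j),\qquad u_i=D^{1/2}a^i\big/\sqrt{b_i^\dagger}.$$
Let $U$ have rows $u_i^\top$, and put $G=UU^\top$ and $F=U^\top U$. The matrix $F$ is the Fisher information in scaled coordinates. By admissibility,
$$\omega_i:=\lambda\|u_i\|^2=\sum_j\frac{\lambda a^i_j}{p_j}\,\frac{a^i_jx^\dagger_j}{b_i^\dagger}\le1 .$$
We write $\omega=\max_i\omega_i$.

In the coordinates $x=x^\dagger+D^{1/2}y$ and $b_i=b_i^\dagger+(b_i^\dagger)^{1/2}\xi_i$, the linearization of $R^i_\lambda$ at $(y,\xi)=(0,0)$ is
$$y\mapsto y+\lambda u_i(\xi_i-u_i^\top y).$$
Let $s_{il}$ be $1$ if $\theta_i=\theta_l$ and $0$ otherwise. Define lower triangular matrices $N$ and $\bar N$ by
$$N_{ii}=\bar N_{ii}=1/\eta,\qquad N_{il}=Ts_{il}G_{il},\qquad \bar N_{il}=G_{il}\qquad(l<i).$$
If $Tg_iu_i$ denotes the increment made by ray $i$ on its string, then $Ng=\xi-Uy$. The linearized cycle is therefore
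$$y^+=y+U^\top g=(I-B)y+U^\top N^{-1}\xi,\qquad B=U^\top N^{-1}U. \tag{1}$$

Expanding squares gives, for every $g\in\mathbb R^m$,
$$2g^\top Ng=\frac1\eta\sum_i(2-\omega_i)g_i^2+T\sum_t\Bigl\|\sum_{i\in S_t}g_iu_i\Bigr\|^2\ \ge\ \frac1\eta\sum_i(2-\omega_i)g_i^2+\|U^\top g\|^2, \tag{2}$$
$$2g^\top\bar Ng=\frac1\eta\sum_i\Bigl(2-\frac{\omega_i}T\Bigr)g_i^2+\|U^\top g\|^2. \tag{3}$$
For $\xi=0$, (1) and (2) yield
$$\|y^+\|^2=\|y\|^2-2g^\top Ng+\|U^\top g\|^2\le\|y\|^2-\|g\|^2/\eta .$$
Since $U$ is injective, $\|I-B\|<1$, and in particular $\det B>0$. We set
$$W=B^{-1}U^\top N^{-1},\qquad \Sigma=WW^\top .$$

**Proposition III.2.** *Fix a dealing. Let $\kappa\to\infty$, and suppose that $x^0/\kappa$ tends in probability to a positive vector. With probability tending to one, Algorithm III.1 converges to a point $x^\infty$, and*
$$\kappa^{-1/2}D^{-1/2}(x^\infty-\kappa x^\dagger)=W\xi+o_P(1),\qquad \xi_i=\frac{b_i-\kappa b_i^\dagger}{\sqrt{\kappa b_i^\dagger}} .$$
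*The limit law is centered Gaussian with covariance $\Sigma$.*

*Proof.* A cycle is homogeneous of degree one in $(x,b)$, so we divide both by $\kappa$.

Suppose first that $b=b^\dagger$. We use an inequality of Byrne [18]. Let $K(x)=\sum_jp_j(x_j-x_j^\dagger\log x_j)$ and $r=b_i^\dagger/\langle a^i,x\rangle$. Since $\log(1-\alpha+\alpha r)\ge\alpha\log r$ for $\alpha\in[0,1]$,
$$K(x)-K(R^i_\lambda(x))\ge\lambda b_i^\dagger(\log r-1+1/r),$$
and the right side is positive unless $r=1$. By convexity of $K$, a cycle decreases $K$ strictly unless $Ax=b^\dagger$, that is, unless $x=x^\dagger$. The sublevel sets of $K$ are compact subsets of the open orthant. Hence every positive orbit converges to $x^\dagger$.

Since $\|I-B\|<1$, a small closed ball about $x^\dagger$, in the $y$ coordinates, is mapped contractively into itself for all $b$ near $b^\dagger$. By (1) and the implicit function theorem, the fixed point is a smooth function of the data with derivative $W$. The orbit with exact data and the limiting starting point enters the interior of the ball after finitely many cycles. By continuity, so do the orbits with nearby data and starting points. The central limit theorem completes the proof. ∎

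Write $\preceq$ for the positive semidefinite order. Since $WU=I$, we have $F^{-1}\preceq\Sigma$. The asymptotic mean squared error is proportional to $\operatorname{tr}(D\Sigma)$.

The matrix $\Sigma^{-1}$ is the information retained by the reconstruction, and it is also relevant under early stopping. After $k\ge1$ cycles of (1) from $y^0=0$, the image is $(I-(I-B)^k)W\xi$, an invertible transform of $W\xi$. So in the linearized model, the squared Hotelling signal-to-noise ratio for detecting a faint lesion $y$ is $y^\top\Sigma^{-1}y$ after any number of cycles.

**Proposition III.3.** *For every dealing and every $y$,*
$$y^\top\Sigma^{-1}y=\min_{U^\top\rho=0}\|Uy+N\rho\|^2=\max_z\bigl\{2z^\top By-\|N^{-\top}Uz\|^2\bigr\}. \tag{4}$$
*Moreover, $\Sigma$ is a nondecreasing function of the admissible parameter $\lambda$.*

*Proof.* The left side of (4) is $\min\{\|\xi\|^2:W\xi=y\}$, and $W\xi=y$ is equivalent to $U^\top N^{-1}(\xi-Uy)=0$. This gives the first equality. The second follows from $\Sigma^{-1}=B^\top(U^\top N^{-1}N^{-\top}U)^{-1}B$.

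For fixed $\rho\in\ker U^\top$, the derivative of $\|Uy+N\rho\|^2$ with respect to $1/\eta$ is $2\rho^\top N\rho$, which is nonnegative by (2). Thus $\Sigma^{-1}$ is nonincreasing in $\lambda$. ∎

So under-relaxation never increases the variance of any linear functional of the limit image. It remains to see whether averaging adds anything to this effect.

## IV. Theoretical comparison

In this section the numbering of the rays is arbitrary and fixed. Consider the bordered matrix
$$\mathcal N=\begin{pmatrix}N&U\\-U^\top&0\end{pmatrix}.$$
Block elimination shows that
$$\det\mathcal N=\eta^{-m}\det B,\qquad\text{and the last $n$ rows of $\mathcal N^{-1}$ are }\ (W\ \ B^{-1}). \tag{5}$$
Let $N_i$ take its first $i$ rows from $N$ and the others from $\bar N$, and let $\mathcal N_i$ be the corresponding bordered matrix. Then $\mathcal N_0=\bar{\mathcal N}$ and $\mathcal N_m=\mathcal N$.

**Lemma IV.1.** *Under the uniform dealing, every minor of $\mathcal N_i$ is a martingale in $i$. In particular, each minor of $\mathcal N$ has the corresponding minor of $\bar{\mathcal N}$ as its expectation, and $\mathsf EN^{-1}=\bar N^{-1}$.*

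*Proof.* The matrix $\mathcal N_i$ depends only on $\theta_1,\dots,\theta_i$. It differs from $\mathcal N_{i-1}$ only in row $i$, by the entries $(Ts_{il}-1)G_{il}$ with $l<i$. These have mean zero given $\theta_1,\dots,\theta_{i-1}$, and a minor is an affine function of each row. The last assertion follows from Cramer's rule, since $\det N=\eta^{-m}$ is constant. ∎

We define the *determinantal dealing* by the weights
$$\pi(\theta)=T^{-m}\,\frac{\det B}{\det\bar B}.$$
They depend on the system, on $x^\dagger$ and on $\lambda$, but not on the noise. The next statement says that they deal each ray almost uniformly, whatever has been dealt before.

**Proposition IV.2.** *The weights $\pi$ are positive and sum to one. For every $i$ and every $\theta_1,\dots,\theta_{i-1}$,*
$$\pi(\theta_i=t\mid\theta_1,\dots,\theta_{i-1})=\frac{1+\beta_t}T,\qquad\text{where}\qquad\frac1T\sum_t\beta_t^2\le\frac\omega T .$$

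*Proof.* By (5) and Lemma IV.1, $\det\mathcal N_i/\det\mathcal N_0$ is a martingale with the positive terminal value $\det B/\det\bar B$. This proves the first assertion. It also shows that $1+\beta_t$ is the value of $\det\mathcal N_i/\det\mathcal N_{i-1}$ when $\theta_i=t$.

As $\mathcal N_{i-1}$ is invertible, there are $\phi$ and $y$ with
$$N_{i-1}\phi+Uy=e_i,\qquad U^\top\phi=0,$$
where $e_i$ is the $i$-th unit vector. Put $Y_t=\sum_{l<i,\ \theta_l=t}\phi_lu_l$ and $Y=\sum_tY_t$. The formula for the determinant of a rank-one update gives
$$\beta_t=\sum_{l<i}\bigl(T\,1_{\{\theta_l=t\}}-1\bigr)G_{il}\phi_l=u_i^\top(TY_t-Y).$$
Let $V=\frac1T\sum_t\|TY_t-Y\|^2=T\sum_t\|Y_t\|^2-\|Y\|^2$. Expanding the squares,
$$2\phi^\top(N_{i-1}-\bar N)\phi=V-\frac1\eta\sum_{l<i}\omega_l\Bigl(1-\frac1T\Bigr)\phi_l^2 .$$
Adding (3), we obtain
$$2\phi_i=2\phi^\top N_{i-1}\phi\ge\|\phi\|^2/\eta+V.$$
Hence $V\le2\phi_i-\phi_i^2/\eta\le\eta$, and $\frac1T\sum_t\beta_t^2\le\|u_i\|^2V\le\omega/T$. ∎

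The constant in our comparison is
$$\gamma=\frac{2-\omega/T}{2-\omega}\ \le\ 2-\frac1T .$$
It arises from the following lemma.

**Lemma IV.3.** *Let $\mathsf E'$ be the expectation under any distribution of dealings. Suppose that a vector $g=g(\theta)$ satisfies $\mathsf E'g=\bar g$ and $\mathsf E'\,g^\top Ng=\bar g^\top\bar N\bar g$. Then*
$$\mathsf E'\|g-\bar g\|^2\le(\gamma-1)\|\bar g\|^2 .$$

*Proof.* By Jensen's inequality, $\mathsf E'\|U^\top g\|^2\ge\|U^\top\bar g\|^2$. So (2) and (3) give
$$\sum_i(2-\omega_i)\,\mathsf E'g_i^2\le\sum_i(2-\omega_i/T)\,\bar g_i^2 .$$
Subtracting $\sum_i(2-\omega_i)\bar g_i^2$ from both sides, we find
$$(2-\omega)\,\mathsf E'\|g-\bar g\|^2\le\omega(1-1/T)\|\bar g\|^2,$$
which is the claim. ∎

We can now prove the main result.

**Theorem IV.4.** *For every system, every numbering of the rays, every $T$ and every admissible $\lambda$,*
$$\mathsf E_\pi W=\bar W\qquad\text{and}\qquad \bar\Sigma\ \preceq\ \mathsf E_\pi\Sigma\ \preceq\ \gamma\,\bar\Sigma .$$
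*For given $T$ and $\omega$, neither of the constants $1$ and $\gamma$ can be improved.*

*Proof.* By (5), Cramer's rule and Lemma IV.1,
$$\mathsf E_\pi\mathcal N^{-1}=\frac{\mathsf E\operatorname{adj}\mathcal N}{\det\bar{\mathcal N}}=\bar{\mathcal N}^{-1}.$$
The last $n$ rows give $\mathsf E_\pi W=\bar W$ and $\mathsf E_\pi B^{-1}=\bar B^{-1}$.

Fix $v\in\mathbb R^n$ and let $w=W^\top v$, so that $v^\top\Sigma v=\|w\|^2$. We have $U^\top w=v$ and $N^\top w=UB^{-\top}v$. Therefore
$$w^\top Nw=v^\top B^{-1}v,$$
and the same identity holds with bars. It follows that $\mathsf E_\pi w=\bar w$ and $\mathsf E_\pi w^\top Nw=\bar w^\top\bar N\bar w$. By Lemma IV.3,
$$\|\bar w\|^2\le\|\bar w\|^2+\mathsf E_\pi\|w-\bar w\|^2=\mathsf E_\pi\|w\|^2\le\gamma\|\bar w\|^2 .$$

The lower bound is attained when $m=n$, since then $W=U^{-1}$. Example V.1 shows that $\gamma$ is optimal. ∎

**Corollary IV.5.**

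*(i) For every noise vector $\xi$ and every convex function $Q$ on $\mathbb R^n$, we have $\mathsf E_\pi Q(W\xi)\ge Q(\bar W\xi)$.*

*(ii) Some dealing satisfies $\operatorname{tr}(D\Sigma)\le(2-1/T)\operatorname{tr}(D\bar\Sigma)$.*

*Proof.* Part (i) is Jensen's inequality. For (ii), choose a dealing on which $\operatorname{tr}(D\Sigma)$ is at most its mean. ∎

Part (i) covers the squared error and the total variation, the two figures of merit of [1]. Part (ii) says that every under-relaxed RAMLA sweep can be split into $T$ parallel strings without doubling its asymptotic mean squared error.

We turn to the dealings used in practice. Here one inequality holds with the same constant, and the others involve the overlap between rays:
$$\mu=\max_i\sum_{l\ne i}G_{il}^2,\qquad \varepsilon=\frac{\lambda^2\mu}{T}.$$

**Theorem IV.6.** *Under the uniform dealing,*
$$\gamma^{-1}\bar\Sigma^{-1}\preceq\mathsf E\,\Sigma^{-1}\preceq(1+\varepsilon)\,\bar\Sigma^{-1}, \tag{6}$$
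$$\mathsf E\,(W-\bar W)(W-\bar W)^\top\preceq4\varepsilon\,\bar\Sigma, \tag{7}$$
$$(1+\varepsilon)^{-1}\bar\Sigma\preceq\mathsf E\,\Sigma\preceq(1+2\sqrt\varepsilon)^2\,\bar\Sigma. \tag{8}$$
*Inequality (7) also holds for the balanced dealing with $2\le T<m$.*

*Proof.* Fix $z$ and let $g=N^{-\top}Uz$. Lemma IV.1 gives $\mathsf Eg=\bar g$ and $\mathsf EB=\bar B$. Since $g^\top Ng=g^\top Uz$, Lemma IV.3 applies, and $\mathsf E\|g\|^2\le\gamma\|\bar g\|^2$. By (4),
$$\mathsf E\,y^\top\Sigma^{-1}y\ge\max_z\bigl\{2z^\top\bar By-\gamma\|\bar N^{-\top}Uz\|^2\bigr\}=\gamma^{-1}y^\top\bar\Sigma^{-1}y .$$

The variables $Ts_{il}-1$, $l<i$, are centered and uncorrelated, with variance $T-1$. So for a deterministic vector $g$,
$$\mathsf E\|(N-\bar N)g\|^2\le(T-1)\mu\|g\|^2, \tag{9}$$
and the same holds for the transpose. Let $\rho$ attain the minimum in (4) for $\bar N$, and put $\xi=Uy+\bar N\rho$. From $\rho^\top\xi=\rho^\top\bar N\rho$ and (3), we get $\|\rho\|\le2\lambda\|\xi\|/(2T-1)$. Using the same $\rho$ for $N$ gives
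$$\mathsf E\,y^\top\Sigma^{-1}y\le\|\xi\|^2+\mathsf E\|(N-\bar N)\rho\|^2\le\Bigl(1+\frac{4T(T-1)}{(2T-1)^2}\,\varepsilon\Bigr)\|\xi\|^2 .$$
Since $\|\xi\|^2=y^\top\bar\Sigma^{-1}y$, this proves (6).

For (7), let $w=W^\top v$, $\bar w=\bar W^\top v$ and $d=w-\bar w$. Then $U^\top d=0$, while $N^\top w$ and $\bar N^\top\bar w$ lie in the range of $U$. By (2),
$$\frac{\|d\|^2}{2\eta}\le d^\top N^\top d=-d^\top(N-\bar N)^\top\bar w .$$
Now (9) gives $\mathsf E\|d\|^2\le4\eta^2T\mu\|\bar w\|^2=4\varepsilon\|\bar w\|^2$, which is (7). The upper bound in (8) follows by the triangle inequality in $L^2$. The lower bound follows from (6) and $\mathsf E\Sigma\succeq(\mathsf E\Sigma^{-1})^{-1}$.

For the balanced dealing, it suffices to prove (9) and its transpose with $T$ in place of $T-1$. Fix $i$. The $m-1$ variables $Ts_{il}-1$, $l\ne i$, are exchangeable and sum to $1-T$. Each has second moment at most $T-1$, because $s_{il}=1$ with probability at most $1/T$. Their second-moment matrix therefore has eigenvalue $(T-1)^2/(m-1)$ on the constants and, by its trace, an eigenvalue at most $(m-1)(T-1)/(m-2)$ on the complement. Both are at most $T$. Applying this bound to each row, or each column, of $N-\bar N$ finishes the proof. ∎

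*Remark.* In tomography $\varepsilon$ can be moderate even for very large steps. Suppose that $p_j=\sum_ia^i_j$, and that there are $\nu$ equally spaced views, each contributing $p_j/\nu$ to this sum. Then every $\lambda\le\nu$ is admissible. Suppose also that, for two rays at angle $\varphi\neq0$, the common pixels carry at most a fraction $c/(\nu|\sin\varphi|)$ of the expected count of either ray. This models rays whose length is of order $\nu$ pixels.

We have $G_{il}^2=H_{il}H_{li}$, where $H_{il}=\sum_ja^i_jx_j^\dagger a^l_j/(b_i^\dagger p_j)$. The sum of $H_{il}$ over the rays $l$ of one view is $1/\nu$, and $H_{li}\le\nu^{-1}\min\{1,c/(\nu|\sin\varphi|)\}$. Summing over the views gives, for $\lambda\le\nu$,
$$\varepsilon\le\frac{1+c+c\log\nu}{T}.$$

We close this section with the protocol of [1], in which images are compared at equal likelihood. Here the data are arbitrary, no high-count limit is taken, and the relaxation is small. Write $R^i_\lambda(x)=x+\lambda f_i(x)$ and $f=\sum_if_i$. Let $x(\tau)$ solve $\dot x=f(x)$ from $x^0>0$, with $f(x^0)\ne0$. The function $L$ has negative derivative along this curve. Fix a point $x_*=x(\tau_*)$ on it, with $\tau_*>0$.

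**Proposition IV.7.** *Let $X$ and $\bar X$ be the first points at which the linearly interpolated iterates of SAEM and of under-relaxed RAMLA reach the level $L(x_*)$. There are vectors $h_0$ and $h_{il}$, independent of $T$, $\theta$ and $\lambda$, such that, for fixed $T$ and $\lambda\to0$,*
$$\bar X=x_*+\frac\lambda Th_0+O(\lambda^2),\qquad X=\bar X+\frac\lambda T\sum_{l<i}(Ts_{il}-1)h_{il}+O(\lambda^2).$$
*Consequently $\mathsf EQ(X)\ge Q(\bar X)-O(\lambda^2)$ for convex $Q$, and $\mathsf EQ(X)=Q(\bar X)+O(\lambda^2)$ for $Q\in C^2$.*

*Proof.* A cycle of SAEM is
$$x\mapsto x+\eta f+\eta^2\sum_{l<i}Ts_{il}\,f_i'f_l+O(\lambda^3).$$
A cycle of under-relaxed RAMLA is the same with each $Ts_{il}$ replaced by $1$. We use the classical expansion of the global error [19, Section II.8]. Let $z(0)=0$ and
$$\dot z=f'z+\sum_{l<i}Ts_{il}\,f_i'f_l-\tfrac12f'f,$$
with coefficients evaluated on $x(\tau)$. By Taylor's formula, $x(k\eta)+\eta z(k\eta)$ satisfies the recursion up to $O(\lambda^3)$. By Gronwall's inequality it differs from $x^k$ by $O(\lambda^2)$ on a time interval extending slightly beyond $\tau_*$. Linear interpolation adds $O(\lambda^2)$.

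The curve crosses the level set transversally. Hence $X=x_*+\eta\Pi z(\tau_*)+O(\lambda^2)$, where $\Pi$ projects along $f(x_*)$ onto the tangent space of the level set. Since $z$ is affine in the numbers $Ts_{il}$, both expansions follow. They give $\mathsf EX=\bar X+O(\lambda^2)$ and $X-\bar X=O(\lambda)$. Jensen's inequality and Taylor's formula give the last two assertions. ∎

Thus the first-order effect of $T$ on the mean image at a given likelihood is exactly that of dividing $\lambda$ by $T$.

## V. Examples

### A. Sharpness

**Example V.1.** Take one pixel, with $a^i=p_1=x^\dagger=1$ and $\lambda=\omega$. A ray with $k$ successors in its string has weight $\omega(1-\omega)^k/(TB)$ in $W$. As $m\to\infty$ under the uniform dealing, $B\to1$ and
$$\Sigma\to\frac{\omega}{T(2-\omega)}$$
in probability, while $B$, $\Sigma$ and $\Sigma^{-1}$ stay bounded. Also $\bar B\to1$ and $\bar\Sigma\to\omega/(2T-\omega)$. The ratio of the two limiting variances is $\gamma$. So $\gamma$ is optimal both in Theorem IV.4 and in (6).

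**Example V.2.** The term $\varepsilon$ in (6) is needed, and has the right order. Take $T=2$, $\lambda=1$ and $p_j=x_j^\dagger=1$. All rays see one common pixel with weight $1$. Each ray other than the first and the last also sees a pixel of its own, with weight $\delta\le1$. Then $\ker U^\top$ is spanned by $\rho=e_1-e_m$, and we can choose $y$ with $Uy=(0,1,\dots,1,0)^\top$.

As $\delta\to0$, we have $\bar N\rho\to(2,1,\dots,1,-1)^\top$, so (4) gives $y^\top\bar\Sigma^{-1}y\le5+o(1)$. On the other hand, $(N\rho)_i=0$ for every middle ray outside the string of ray $1$. Hence $\mathsf E\,y^\top\Sigma^{-1}y\ge(m-2)/2$, while $\varepsilon\to(m-1)/2$. In such nearly square systems averaging can improve detectability beyond under-relaxation.

### B. When more strings help

**Proposition V.3.** *Replace each row $a^i$ by $r$ copies of $a^i/r$, keeping $p_j$, $\lambda$ and $T$ fixed. Number the rays at random and use the balanced dealing. As $r\to\infty$ through multiples of $T$,*
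$$\Sigma\to\frac{\lambda}{2T}\coth\Bigl(\frac{\lambda}{2T}F\Bigr)\quad\text{in probability.}$$

*Proof.* The replication leaves $F$ unchanged and makes $\omega\to0$. Let $Q_t$ be the product of the matrices $I-\lambda u_iu_i^\top$ along $S_t$. Cut $S_t$ into $J$ nearly equal pieces. By the law of large numbers for sampling without replacement, $\lambda\sum u_iu_i^\top\to\eta F/J$ on each piece. The product over a piece is therefore $I-\eta F/J+O(J^{-2})+o_P(1)$. Letting $r\to\infty$ and then $J\to\infty$ gives $Q_t\to e^{-\eta F}$, and so $B\to I-e^{-\eta F}$.

Let $q_i$ be the image of $u_i$ under the factors that follow $i$ in its string. Then $B\Sigma B^\top=\eta^2\sum_iq_iq_i^\top$. Telescoping gives
$$I-Q_tQ_t^\top=\lambda\sum_{i\in S_t}(2-\omega_i)q_iq_i^\top .$$
Hence $B\Sigma B^\top\to\frac\eta2(I-e^{-2\eta F})$, and the formula follows. ∎

The limit decreases to $F^{-1}$ as $T$ grows, in agreement with the ranking observed in [1]. In well-measured directions it is close to $\lambda/(2T)$. It depends on $\lambda$ and $T$ only through their ratio.

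### C. When more strings hurt

Fix $v$, and define the mean excess variance at small relaxation by
$$\mathcal E_T=\lim_{\lambda\to0}\lambda^{-2}\,\mathsf E\,v^\top(\Sigma-F^{-1})v,$$
where the numbering is now also random. Let $P$ be the orthogonal projector onto $\ker U^\top$.

**Proposition V.4.** *Suppose that $|P_{il}|\le\chi\sqrt{P_{ii}P_{ll}}$ for all $i\ne l$, with $\chi<1$. Under the uniform dealing,*
$$\frac{\mathcal E_1}{T^2}\le\mathcal E_T\le\Bigl(1+\frac{6(T-1)}{1-\chi}\Bigr)\frac{\mathcal E_1}{T^2}.$$
*There is a sequence of two-pixel systems for which $\chi\to0$ and*
$$\frac{\mathcal E_T}{\mathcal E_1}\to\frac{6T-5}{T^2},$$
*under both the uniform and the balanced dealing.*

*Proof.* Write $\eta N=I+\lambda M$, and let $w=UF^{-1}v$. Differentiation gives $W=F^{-1}U^\top(I-\lambda MP)+O(\lambda^2)$. Since $\Sigma-F^{-1}=WPW^\top$,
$$\mathcal E_T=\mathsf E\|PM^\top w\|^2=\mathsf E\Bigl\|\sum_{i\text{ after }l}s_{il}\,c_{il}\Bigr\|^2,\qquad c_{il}=w_iG_{il}\,Pe_l .$$
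Averaging first over the dealing and then over the order, we obtain
$$T^2\mathcal E_T=\mathcal E_1+\frac{T-1}2\sum_{i\ne l}\|c_{il}\|^2. \tag{10}$$
This proves the lower bound.

Generate the order by independent uniform times $\tau_i\in[0,1]$, and use the Hoeffding decomposition
$$1_{\{\tau_i>\tau_l\}}=\tfrac12+(\tau_i-\tau_l)+\zeta_{il}.$$
Here $\zeta_{li}=-\zeta_{il}$. The $\zeta_{il}$ with $l<i$ have variance $1/12$, and are orthogonal to one another, to the constants and to all the $\tau_j$. Therefore
$$\mathcal E_1\ge\frac1{12}\sum_{l<i}\|c_{il}-c_{li}\|^2\ge\frac{1-\chi}{12}\sum_{i\ne l}\|c_{il}\|^2 .$$
Together with (10), this gives the upper bound.

For the example, take $p_j=x_j^\dagger=1$ and $a^i=(1+\delta\sigma_i,\ 1-\delta\sigma_i)$, with signs $\sigma_i=\pm1$ summing to zero. The range of $U$ is spanned by the constant vector and $\sigma$, so we may take $\chi=2/(m-2)$. Choose $v$ proportional to $(1,-1)$ with $w=\sigma$.

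As $\delta\to0$, $G_{il}\to1$, and $(M^\top w)_l$ tends to the sum $Z_l$ of the signs that follow $l$ in its string. We have
$$\|PZ\|^2=\sum_lZ_l^2-\frac1m\Bigl(\sum_lZ_l\Bigr)^2-\frac1m\Bigl(\sum_l\sigma_lZ_l\Bigr)^2 .$$
For strings of length $\ell=m/T$, the three terms have the following means as $m\to\infty$.

- The first has mean $T\sum_{k<\ell}\frac{k(m-k)}{m-1}\sim m^2\bigl(\frac1{2T}-\frac1{3T^2}\bigr)$.
- In the second, $\sum_lZ_l=\sum_i\sigma_ik_i$, where $k_i$ counts the predecessors of $i$ in its string. The term has mean $\frac m{m-1}\cdot\frac{\ell^2-1}{12}\sim\frac{m^2}{12T^2}$.
- In the third, $2\sum_l\sigma_lZ_l=\sum_t(\sum_{i\in S_t}\sigma_i)^2-m$. The term has mean $O(m)$.

Hence $\lim_{\delta\to0}\mathcal E_T\sim m^2(6T-5)/(12T^2)$. Under the uniform dealing the string lengths are $m/T+o_P(m)$, and conditioning on them gives the same asymptotics. ∎

The excess variances in this example, relative to RAMLA with relaxation $\lambda$, are as follows.

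| $T$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| SAEM with relaxation $\lambda$ | 1 | 7/4 | 13/9 | 19/16 | 1 | 31/36 |
| RAMLA with relaxation $\lambda/T$ | 1 | 1/4 | 1/9 | 1/16 | 1/25 | 1/36 |

As $\delta\to0$, the excess in the unit direction proportional to $(1,-1)$ grows like $\delta^{-2}$, while the excess in the orthogonal direction stays bounded. The same ratios therefore hold for the excess mean squared error. With the strings of [1] and a common small relaxation, two, three and four strings are then worse than one.

## VI. Conclusions

We have compared SAEM with RAMLA run at relaxation $\lambda/T$. Under the determinantal dealing, the two high-count limits agree in the mean, and averaging multiplies the covariance by a factor between $1$ and $2-1/T$. Under the uniform dealing, averaging keeps on average at least half of the information, and cannot reduce the expected covariance by more than the factor $1+\varepsilon$. These results attribute the improvement with $T$ to under-relaxation. The contribution of the strings is that each cycle can be run on $T$ processors, and experimental studies of string-averaging should include the under-relaxed sequential method as a control.

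The covariance results assume high counts, a positive image, full column rank and constant relaxation. The comparison at equal likelihood allows arbitrary data but is of first order in $\lambda$. Neither covers the decreasing schedule of [1] at low counts. The determinantal dealing depends on the unknown image and serves here as a tool of analysis. We do not know whether the factors in (8) can be replaced by absolute constants for the uniform dealing.
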